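# The Price of Unknown Smoothness in Gradient-Variation Interval Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wang, Zhao and Zhou gave a deterministic algorithm that uses one gradient per round and has regret $\tilde O(1+\sqrt{V_I}+L)$ on every interval $I$. Here $V_I$ is the gradient variation and $L$ is the smoothness constant, which their algorithm need not know. We ask how far the dependence on $L$ can be lowered. When $L$ is known, we obtain $\tilde O(1+L^{1/3}+\sqrt{V_I}+L^{3/5}V_I^{1/5})$ on all intervals at once. Our algorithm is optimal among deterministic ones, up to one logarithm, at every interval length of at least $L^{2/3}$. Our main result is that no deterministic algorithm attains this rate without knowing $L$. Polylogarithmic regret on slowly varying intervals of affine losses already forces regret $\tilde\Omega(L^{2/3}V^{1/6})$ on some smooth sequence of variation $V$. This polynomial price is specific to interval regret: for static regret, an unknown $L$ costs only logarithms.

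## I. Introduction

We study online convex optimization with first-order feedback. In round $t\in[T]$, a learner plays $x_t$ in a convex set $\mathcal X$. It then sees the value $f_t(x_t)$ and the gradient $g_t=\nabla f_t(x_t)$ of a convex loss. Its *interval regret* [2], [3] on $I\subseteq[T]$ and the *gradient variation* [4] of that interval are

$$\mathrm{Reg}_I=\sum_{t\in I}f_t(x_t)-\min_{u\in\mathcal X}\sum_{t\in I}f_t(u),\qquad V_I=\sum_{t-1,t\in I}\ \sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

Xie, Wang, Zhao and Zhou [1] were the first to bound one by the other. If the diameter and the Lipschitz constant are $1$, their proof gives $\tilde O(1+\sqrt{V_I}+L)$ for $L$-smooth losses. They also remove the need to know $L$, at a logarithmic cost. This suggests that adapting to smoothness is essentially free.

We show that it appears free only because the term $L$ is loose. The right benchmark is

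$$\Psi(V,L)=1+L^{1/3}+\sqrt V+L^{3/5}V^{1/5}.$$

A deterministic algorithm can have any two of the following properties, but not all three: the rate $\Psi$, a guarantee on every interval, and no knowledge of $L$.

**Table I.** Deterministic algorithms in high dimension and over a long horizon. The last row concerns algorithms that keep the guarantee of [1] on affine losses.

| Result | Intervals | Given $L$? | Regret |
|---|---|---|---|
| [1, Theorem 3] | all | no | $\tilde O(1+\sqrt V+L)$ |
| **Theorem 1** | all | yes | $\tilde O(\Psi)$ |
| Corollary 2 | $[T]$ only | no | $\tilde O(\Psi)$ |
| Theorem 2 | $[T]$ only | yes | $\Omega(\Psi)$ |
| **Theorem 3** | all | no | $\tilde\Omega(L^{2/3}V^{1/6})$ |

There are two main contributions.

- **A lower bound for unknown smoothness.** An interval guarantee on affine losses lets the adversary drive the learner out of a region at almost no cost in variation. The adversary then builds curvature there unobserved and pushes the learner back in. This raises the exponent of $L$ from $3/5$ to at least $2/3$.
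- **The optimal rate on all intervals for known smoothness.** An accelerated method must choose its own query points, whereas the members of an ensemble share one gradient. We let the ensemble steer a single accelerated solver, and charge the solver's errors to the members that asked for large steps.

Section II reviews earlier work and Section III fixes the setting. Sections IV and V treat known and unknown smoothness. Section VI gives consequences and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Non-Stationary Online Learning

Interval guarantees were developed in [2], [3] and extended to small losses [5] and moving comparators [6]. Their relation to dynamic regret is studied in [7]. Two earlier impossibility results are close in spirit to ours. One concerns bandit feedback [3], and the other concerns bounds in terms of a single expert's losses [8, Theorem 18]. Both set a local guarantee against a global one, as we do. Neither involves smoothness.

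### B. Problem-Dependent Regret Bounds

The static bound $O(1+\sqrt V+L)$ goes back to [4]. It has been extended to dynamic regret [9], [10], to unknown Hölder smoothness [11] and to unbounded domains [12]. For smooth losses, these analyses cancel a smoothness error against a movement term or a Bregman divergence, which leaves a term at least linear in $L$. The closest work to ours is [1].

### C. Acceleration and Oracle Lower Bounds

Our solver plays running averages of optimistic iterates, a known route to acceleration [13], [14]. It is warm-started on a sequence of regularized problems, as in [15]. Our meta algorithm combines multi-rate Prod [16], fixed share [17] and correction terms in the style of [8], [9]. The hard losses use the smoothed maxima and resisting oracle of [18], [19], where the term $L^{1/3}$ is implicit. What we add to these tools is the charging rule of Section IV and the adversary of Section V.

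## III. Preliminaries

### A. Assumptions

All algorithms are deterministic and know $\mathcal X$ and $T\ge2$. Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal X$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $1$.

**Assumption 2.** $\|\nabla f_t(x)\|\le1$ for all $x\in\mathcal X$.

**Assumption 3.** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$, where $L>0$.

Smoothness outside $\mathcal X$ is needed for Lemma 5, an inequality on which [1] also relies.

For diameter $D$ and Lipschitz constant $G$, replace $L$ by $LD/G$ and $V$ by $V/G^2$, and multiply the regret by $GD$. Large $L$ therefore includes logistic loss on a large ball. In these units, Theorem 1 replaces $LD^2$ by $G^{2/3}L^{1/3}D^{4/3}+L^{3/5}V_I^{1/5}D^{8/5}$.

### B. Basic Idea: One Solver Shared by the Ensemble

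Optimistic gradient descent needs a step $\eta\lesssim1/L$. Averaging its iterates over $n$ rounds permits $\eta\approx n/L$, but multiplies the variation by $n^3$. Balancing $1/\eta$ against $\eta n^3V$ gives $L^{3/5}V^{1/5}$.

Different intervals need different steps, and only one trajectory can be played. We run the solver at the ensemble's average step. Its error is then affordable for every learner whose own step is at least half the average. Only those learners are charged.

## IV. Our Approach: Optimal Interval Regret with Known Smoothness

### A. Basic Components

Let $M\ge2$ be an absolute integer constant, fixed in Lemma 4. Put $\Lambda=9M(1+L^{1/3})$ and $\eta_{\max}=1/(16\Lambda)$.

*Block solver.* Time is divided into blocks. A block receives an anchor $z\in\mathcal X$, a step $\lambda\le4\eta_{\max}$ and a mode. Set

$$n=\lceil8M\lambda L\rceil,\qquad m=Mn,\qquad\sigma=\frac1{4m\lambda},\qquad q(x)=\frac\sigma2\|x-z\|^2,$$

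$$\mathrm{prox}(v,g)=\arg\min_{x\in\mathcal X}\Big\{\langle g,x\rangle+q(x)+\frac{n\sigma}2\|x-v\|^2\Big\}=\Pi\Big[\frac{nv+z-g/\sigma}{n+1}\Big].$$

Number the rounds of the block from $1$. Both modes update $v_t=\mathrm{prox}(v_{t-1},g_t)$.

- In *plain* mode, $v_0=z$ and $x_t=v_{t-1}$.
- In *momentum* mode, let $\bar x$ be the mean play of the previous block. Set $x_1=v_0=\bar x$ if $\|\bar x-z\|\le2/\sigma$, and $x_1=v_0=z$ otherwise. For $t\ge2$, play $x_t=(nx_{t-1}+w_t)/(n+1)$, where $w_t=\mathrm{prox}(v_{t-1},g_{t-1})$.

*Schedule.* The solver records

$$\hat g_t=n\sigma(v_{t-1}-v_t)+\sigma(z-v_t),\qquad a_t=\langle g_t,x_t-v_t\rangle+\langle\hat g_t,v_t-z\rangle .$$

Summing over the block so far, it maintains $S=\sum\hat g_t$, $a=\sum a_t$ and

$$H=a+\sum q(x_t)+\lambda\|S\|^2,\qquad Q=|a|+\sum q(x_t)+\lambda\|S\|^2 .$$

The block ends as soon as $Q\ge\lambda\Lambda^2$, and is then called *saturated*. Otherwise it ends after $m$ rounds. A subscript $b$ denotes the final values of block $b$.

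*Base and meta algorithms.* For each step $2^{-j}\eta_{\max}$ with $0\le j\le\lceil\log_2T\rceil$, there are two base learners, labeled plain and momentum. Let $N$ be their total number. Learner $i$ has a step $\eta_i$, a point $z_{b,i}\in\mathcal X$ and a weight $W_{b,i}$, with $W_{1,i}=1$.

### B. Overall Algorithm

**Algorithm 1.** For blocks $b=1,2,\dots$:

1. Form the distribution $p_{b,i}\propto\eta_iW_{b,i}$. Set $z_b=\sum_ip_{b,i}z_{b,i}$, $\bar\eta_b=\sum_ip_{b,i}\eta_i$ and $\lambda_b=4\bar\eta_b$.
2. Choose a label such that the set $\mathcal P_b$ of learners with that label and with $\eta_i\ge\bar\eta_b/2$ satisfies $\sum_{i\in\mathcal P_b}p_{b,i}\eta_i\ge\bar\eta_b/4$.
3. Run a block with anchor $z_b$ and step $\lambda_b$. Use plain mode if $b=1$ or block $b-1$ was saturated. Otherwise use the chosen label as the mode.
4. With $Q_0=\lambda_1\Lambda^2$, compute the error and the charges
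$$e_b=\max\{0,H_b-Q_{b-1}/6\},\qquad c_{b,i}=\frac{8e_b\eta_i}{\bar\eta_b}\mathbf 1[i\in\mathcal P_b],\qquad\bar c_b=\sum_ip_{b,i}c_{b,i}.$$
5. Set $r_{b,i}=\langle S_b,z_b-z_{b,i}\rangle+(\eta_i-\bar\eta_b)\|S_b\|^2+\bar c_b-c_{b,i}$, and update
$$z_{b+1,i}=\Pi[z_{b,i}-\eta_iS_b],\qquad W_{b+1,i}=W_{b,i}(1+\eta_ir_{b,i}/16)+T^{-3}.$$

The label in step 2 exists because learners with $\eta_i<\bar\eta_b/2$ contribute at most half of $\bar\eta_b$.

**Theorem 1.** *Under Assumptions 1–3, take any interval $I$ and comparators $u_t\in\mathcal X$. Let $P_I=\sum_{t-1,t\in I}\|u_t-u_{t-1}\|$ and $A=1+\ln T+P_I$. Algorithm 1 satisfies*

$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le C\min\Big\{\sqrt{AV_I}+A^{4/5}L^{3/5}V_I^{1/5},\ \sqrt{A\textstyle\sum_{t\in I}\|g_t\|^2}\Big\}+CA(1+L^{1/3}).$$

*The bound given by the second entry of the minimum holds even if the losses are not $L$-smooth.*

In particular, $\mathrm{Reg}_I=O(\Psi(V_I,L)\log T)$ on every interval. If $|I|\ge L^{2/3}$, then $\mathrm{Reg}_I=O(\min\{\sqrt{|I|},\Psi(V_I,L)\}\log T)$. The next theorem shows that only the logarithm can be improved, even on a single interval announced in advance.

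**Theorem 2.** *Let $\tau\ge1$ be an integer, $V\ge0$ and $L>0$. Let $\mathcal X$ be the ball of radius $1/2$ in dimension $d\ge3\tau$. For every algorithm, some losses satisfying Assumptions 2–3 have $V_{[\tau]}\le V$ and $\mathrm{Reg}_{[\tau]}\ge c\min\{\sqrt\tau,\Psi(V,L)\}$.*

### C. Key Analysis

To the ensemble, a block looks like one linear loss with slope $S_b$, plus an offset $a_b$. When $H_b$ is small, the offset is negative enough to pay for the quadratic terms of both layers. In momentum mode, $H_b$ is at most $Q_{b-1}/6$ plus a variation term of order $\lambda_bm_b^3V$. The first part telescopes, and only the second is charged. Ending saturated blocks early limits the cost of an arbitrary past to $O(\Lambda)$.

## V. Limits of Smoothness-Adaptivity in Non-Stationary Online Learning

### A. A Lower Bound for Smoothness-Agnostic Algorithms

Call an algorithm *$B$-responsive* if, for every sequence of affine losses satisfying Assumption 2, it has $\mathrm{Reg}_I\le B$ on every interval with $V_I\le1$.

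Affine losses are $L$-smooth for every $L>0$. Hence any smoothness-agnostic algorithm with a gradient-variation interval bound is responsive. For GAIR-L, Theorem 3 of [1] gives $B=\mathrm{polylog}(T)$.

**Theorem 3.** *Let $B,V\ge1$, $L\ge2^{27}B^2\sqrt V$ and $T\ge(L\sqrt V)^3$. Let $\mathcal X$ be the ball of radius $1/2$ in dimension $d\ge2T$. For every $B$-responsive algorithm, some losses satisfying Assumptions 2–3 have $V_{[T]}\le V$ and*

$$\mathrm{Reg}_{[T]}\ge c\,L^{2/3}V^{1/6}B^{-1/3}.$$

This exceeds $\Psi(V,L)$ by a factor of order $(L/(B^5\sqrt V))^{1/15}$. The theorem also applies to responsive algorithms that are told $L$. Adapting to the smoothness of each interval is therefore costly even when the global constant is known.

**Corollary 1.** *On the same domain, suppose an algorithm that is not given $L$ guarantees $\mathrm{Reg}_I\le B\,\Psi(V_I,L)$ for all $L$, all admissible losses and all intervals, where $B\ge1$. Then $B\ge cT^{1/60}$.*

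### B. Key Analysis

Fix a unit vector $o$ and a small threshold $\theta$. The adversary repeats four phases.

1. *Herd.* Whenever $\langle o,x_t\rangle<\theta$, give a tiny reward for the direction $o$. Otherwise give zero loss. A responsive learner must eventually stay above the threshold for a long time, having gained only $O(B\theta)$.
2. *Build.* During that stay, slowly raise a convex wall that is zero at all the points being played. Avoiding it below the threshold requires $n$ directions that the learner has not seen.
3. *Push.* Penalize the direction $o$ for $n$ rounds. The learner must either pay the penalty or hit the wall.
4. *Remove.* Slowly lower the wall.

Only the push uses appreciable variation. A slope of order $B/n$ outweighs the learner's earlier gain, and costs variation of order $B^2/n^3$. The adversary can thus afford about $n^4V/B^2$ push rounds. The regret is of the order of the square root of this number.

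## VI. Implications and Applications

### A. Separation from Static Regret

**Corollary 2.** *Some algorithm that is not given $L$ has $\mathrm{Reg}_{[T]}=O(\min\{\sqrt T,\Psi(V_{[T]},L)\}\log^2T)$.*

The obstruction in Theorem 3 therefore needs both the interval requirement and the unknown smoothness.

### B. Interval Dynamic Regret and Small Loss

By Young's inequality, $A^{4/5}L^{3/5}V_I^{1/5}\le AL+\sqrt{AV_I}$. For known $L$, Theorem 1 thus recovers the interval dynamic bound of [1] up to logarithms, with a smaller dependence on $L$.

For losses that are nonnegative on $\mathbb R^d$, we have $\|g_t\|^2\le2Lf_t(x_t)$. Theorem 1 then also gives the small-loss bound $O(\sqrt{ALF}+A(1+L))$, where $F=\sum_{t\in I}f_t(u_t)$.

Here the term $L$ cannot be lowered. A smoothed form of the classical perceptron example forces regret $\Omega(L)$ against a comparator at which all losses and gradients vanish (Appendix C). The same example applies to the bounds in [1] that measure variation only at the comparator.

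## VII. Conclusions

With known smoothness, the term $L$ in the bound of [1] can be lowered to $L^{1/3}+L^{3/5}V_I^{1/5}$ on every interval, and no further up to logarithms. With unknown smoothness, a deterministic algorithm cannot go below $L^{2/3}V^{1/6}$ while keeping the guarantee of [1] on affine losses.

We have not matched this last bound: at $V=1$, the best exponent of $L$ lies between $2/3$ and $1$. Our adversary also needs high dimension and foresees the learner's plays. Whether randomization removes the price against an oblivious adversary is open.

## Appendix A. Proof of Section IV

Since $\lambda\le1/(4\Lambda)$, we have $m\le M+2M^2L/\Lambda$. The parameters of every block therefore satisfy

$$\sigma n^2\ge2L,\qquad 2n\le m,\qquad 36Mm\le\Lambda^2. \tag{1}$$

### A. Theoretical Guarantee of the Block Solver

**Lemma 1.** *In either mode, $Q\le2\lambda\Lambda^2$ throughout the block. For all $u\in\mathcal X$,*

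$$\langle g_t,x_t-u\rangle\le\langle\hat g_t,z-u\rangle+a_t. \tag{2}$$

*Moreover,*

$$H\le2nq(v_0)+\sum_tE_t,\qquad E_t:=\langle g_t,x_t-v_t\rangle+q(x_t)-q(v_t)-\frac{n\sigma}2\|v_t-v_{t-1}\|^2. \tag{3}$$

*Proof.* The optimality condition for $v_t$ is $\langle g_t-\hat g_t,u-v_t\rangle\ge0$, which gives (2).

The projection formula and induction show that $v_t,w_t,x_t$ lie within $2/\sigma$ of $z$. For $y=(nv_{t-1}+z)/(n+1)\in\mathcal X$, we have $\hat g_t=(n+1)\sigma(y-v_t)$ and $v_t=\Pi[y-g_t/((n+1)\sigma)]$. Hence $\|\hat g_t\|\le1$ and $|a_t|+q(x_t)\le8/\sigma=32m\lambda$.

Before each round, $Q<\lambda\Lambda^2$ and so $\|S\|<\Lambda$. By (1), the round adds at most $\lambda(32m+2\Lambda+1)\le\lambda\Lambda^2$ to $Q$.

For (3), expand

$$\langle\hat g_t,v_t-z\rangle=nq(v_{t-1})-nq(v_t)-\frac{n\sigma}2\|v_t-v_{t-1}\|^2-2q(v_t).$$

After $\tau\le m$ rounds, $S/\sigma=n(v_0-z)-n(v_\tau-z)-\sum_t(v_t-z)$. Cauchy–Schwarz and $2n+\tau\le2m$ give

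$$\lambda\|S\|^2\le nq(v_0)+nq(v_\tau)+\sum_tq(v_t).$$

Substitute both displays into the definition of $H$. ∎

**Lemma 2.** *In plain mode, $H\le2M\lambda\sum_t\|g_t\|^2$.*

*Proof.* Here $q(v_0)=0$ and $E_t\le\|g_t\|^2/(2n\sigma)+q(v_{t-1})-q(v_t)$. Apply (3), using $1/(2n\sigma)=2M\lambda$. ∎

### B. Theoretical Guarantee of the Ensemble

**Lemma 3.** *We have $\lambda_{b+1}/\lambda_b\in[1/3,3]$ and $\|z_{b+1}-z_b\|\le2\sqrt{\lambda_bQ_b}+4T^{-2}$. For any learner $i$, consecutive blocks $\mathcal J$, and points $u_b\in\mathcal X$ of path length $P$,*

$$\sum_{b\in\mathcal J}\big(\langle S_b,z_b-u_b\rangle+a_b\big)\le\frac{C(1+\ln T+P)}{\eta_i}+2\sum_{b\in\mathcal J}c_{b,i}. \tag{4}$$

*Proof.* We drop the index $b$ where possible. Lemma 1 gives $\|S\|\le2\Lambda$ and $e\le Q\le2\lambda\Lambda^2$. Consequently,

$$0\le c_i\le4\Lambda,\qquad2e\le\bar c\le8e,\qquad|r_i|\le2\|S\|+|\bar c-c_i|\le8\Lambda .$$

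Thus $|\eta_ir_i/16|\le1/32$. Since $\sum_ip_ir_i=0$, each update adds exactly $NT^{-3}$ to the total weight. The total stays in $[N,2N]$, and each weight is at least $T^{-3}$.

*Stability.* Put $\omega_i=\eta_ir_i/16+T^{-3}/W_i\in[-1/32,33/32]$. Then $p_{b+1,i}=p_i(1+\omega_i)/Z$, where $Z=\sum_jp_j(1+\omega_j)\ge1/2$. Each probability changes by a factor in $[1/3,3]$, and hence so does $\lambda$. Also,

$$z_{b+1}-z_b=\sum_ip_{b+1,i}(z_{b+1,i}-z_{b,i})+\frac1Z\sum_ip_i\omega_i(z_{b,i}-z_b).$$

Using $\sum_ip_i/W_i=\sum_i\eta_i/\sum_i\eta_iW_i\le2T$, we get

$$\|z_{b+1}-z_b\|\le3\bar\eta\|S\|+\tfrac14(\bar\eta\|S\|+\eta_{\max}\bar c)+4T^{-2}.$$

The movement bound follows from $\bar\eta\|S\|\le\sqrt{\lambda Q}/4$ and $\eta_{\max}\bar c\le Q/(2\Lambda)\le\sqrt{\lambda Q}$.

*Regret.* If $a\ge0$, then $a\le Q=H$. If $a<0$, then $a+Q/2=H/2$. In both cases $a+Q/2\le\frac32\max\{H,0\}$. Since $Q/4\ge\bar\eta\|S\|^2$, this yields

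$$a_b\le\tfrac32e_b-\bar\eta_b\|S_b\|^2+\tfrac14(Q_{b-1}-Q_b).$$

The bounds at the start of the proof give $\eta_ir_i^2/16\le\eta_i\|S\|^2/2+(\bar c+c_i)/32$. Combining these two inequalities with $\bar c\ge2e$,

$$\langle S,z-u\rangle+a\le\Big(r_i-\frac{\eta_ir_i^2}{16}\Big)+\Big(\langle S,z_i-u\rangle-\frac{\eta_i}2\|S\|^2\Big)+2c_i+\frac{Q_{b-1}-Q_b}4 .$$

Sum over $\mathcal J$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the first bracket sums to at most $16\ln(2NT^3)/\eta_i$. The second is at most $(\|z_{b,i}-u_b\|^2-\|z_{b+1,i}-u_b\|^2)/(2\eta_i)$, which sums to at most $(1+2P)/(2\eta_i)$. The last term sums to at most $\Lambda\le1/\eta_i$. ∎

Suppose step 3 forces plain mode. Then Lemmas 2–3 and (1) give $H_b\le\lambda_b\Lambda^2/18\le Q_{b-1}/6$, so $e_b=0$. Hence **a learner is charged only in blocks whose mode equals its label.**

**Lemma 4.** *There is an absolute choice of $M$ with the following property. If block $b$ is in momentum mode and $U_b$ is the union of blocks $b-1$ and $b$, then*

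$$e_b\le C\lambda_bm_b^3V_{U_b}+\frac{C}{\lambda_bT^4}.$$

*Proof.* Constants in this proof do not depend on $M$. Primes refer to block $b-1$, which was not saturated and so has $m'$ rounds. Lemma 3 gives $m'/m\in[1/3,3]$.

Let $f$ be the first loss in $U_b$, and put $\Delta=\sqrt{4mV_{U_b}}$. By Cauchy–Schwarz, $\|g_t-\nabla f(x_t)\|\le\Delta$ throughout $U_b$. Write $\Phi=f+q$ and $\Gamma=\Phi(x_1)-\min_{\mathcal X}\Phi$.

*The first round.* The point $y=x_1+(v_1-x_1)/n$ lies in $\mathcal X$, so $\Phi(y)\ge\Phi(x_1)-\Gamma$. Smoothness of $f$ and convexity of $q$ then give

$$\langle\nabla f(x_1),x_1-v_1\rangle+q(x_1)-q(v_1)\le n\Gamma+\frac L{2n}\|v_1-x_1\|^2 .$$

Since $L/(2n)\le n\sigma/4$ and $x_1=v_0$, we obtain $E_1\le n\Gamma+\Delta^2/(n\sigma)$.

*Later rounds.* Strong convexity of the objective defining $w_t$ gives

$$\langle g_{t-1},w_t-v_t\rangle+q(w_t)-q(v_t)-\frac{n\sigma}2\|v_t-v_{t-1}\|^2\le-\frac{n\sigma}2\|w_t-v_t\|^2 .$$

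Therefore

$$E_t\le\frac{\|g_t-g_{t-1}\|^2}{2n\sigma}+\langle g_t,x_t-w_t\rangle+q(x_t)-q(w_t).$$

Let $d_t=x_t-x_{t-1}$ and $\beta_t=\|\nabla f(x_t)-\nabla f(x_{t-1})\|^2$. Then $w_t=x_t+nd_t$. Using Lemma 5 in the second line,

$$\begin{aligned}\|g_t-g_{t-1}\|^2&\le2\beta_t+8\Delta^2,\\ \langle g_t,x_t-w_t\rangle&\le n\big(f(x_{t-1})-f(x_t)-\beta_t/(2L)+\Delta\|d_t\|\big),\\ q(x_t)-q(w_t)&=n\big(q(x_{t-1})-q(x_t)\big)-\tfrac12\sigma n(n+1)\|d_t\|^2 .\end{aligned}$$

By (1), the total coefficient of $\beta_t$ is nonpositive. Maximizing over $\|d_t\|$ gives $E_t\le n(\Phi(x_{t-1})-\Phi(x_t))+5\Delta^2/\sigma$. With (3), this yields

$$H\le2n\big(q(v_0)+\Gamma\big)+20\lambda m^2\Delta^2. \tag{5}$$

*The warm start.* Put $Y=Q'+\|z-z'\|^2/\lambda+\lambda m^2\Delta^2$. By the definition of $Q'$, we have $\|S'\|^2\le Q'/\lambda'$, and the mean of $\|x_t'-z'\|^2$ is at most $8\lambda'Q'$. In particular, $mq(\bar x)=\|\bar x-z\|^2/(8\lambda)\le CY$.

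For $y\in\mathcal X$, convexity and (2) give

$$m'\big(f(\bar x)-f(y)\big)\le Q'+\|S'\|\|y-z'\|+\Delta\sum_t\|x_t'-y\|\le CY+C\sqrt{Y/\lambda}\,\|y-z\| .$$

It follows that $m(f(\bar x)-f(y))\le CY+mq(y)$, and so $m(\Phi(\bar x)-\min_{\mathcal X}\Phi)\le CY$.

If $\|\bar x-z\|>2/\sigma$, then $q(\bar x)\ge\|\bar x-z\|\ge f(z)-f(\bar x)$. Starting from $z$ in this case increases neither $\Phi$ nor $q$. Thus (5) always gives

$$H\le CY/M+20\lambda m^2\Delta^2 .$$

By Lemma 3, $\|z-z'\|^2/\lambda\le24Q'+32/(\lambda T^4)$. Choose $M$ so that the resulting coefficient of $Q'$ is at most $1/6$. ∎

### C. Proof of Theorem 1

Consider consecutive rounds within one block. By Lemma 1, they satisfy $\|\sum\hat g_t\|\le4\Lambda$ and $|\sum a_t|\le4\lambda\Lambda^2\le\Lambda$. Summation by parts shows that replacing their comparators by the last one changes $\sum\langle\hat g_t,z-u_t\rangle$ by at most $4\Lambda$ times their path length.

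Apply (2) on $I$ and make this replacement in each block, at a total cost of $4\Lambda P_I$. The first two blocks meeting $I$ and the last one then contribute at most $5\Lambda$ each. The remaining blocks $\mathcal J$ have $U_b\subseteq I$, so $\sum_{b\in\mathcal J}V_{U_b}\le2V_I$. By (4), every learner $i$ gives

$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le\frac{CA}{\eta_i}+2\sum_{b\in\mathcal J}c_{b,i}.$$

A momentum learner with step $\eta$ is charged only when $\lambda_b\le8\eta$, and then $m_b\le C(1+\eta L)$. Lemma 4 and $\lambda_b\ge\eta_{\max}/T$ bound its total charge by $C\eta(1+\eta L)^3V_I+C\Lambda$. The resulting bound is

$$C\big(A/\eta+\eta V_I+\eta^4L^3V_I\big).$$

For a plain learner, Lemma 2 gives $C(A/\eta+\eta\sum_{t\in I}\|g_t\|^2)$ without using smoothness.

In the two cases, round the following values down to the grid:

$$\min\Big\{\eta_{\max},\ \sqrt{A/V_I},\ \big(A/(L^3V_I)\big)^{1/5}\Big\},\qquad\min\Big\{\eta_{\max},\ \sqrt{A/\textstyle\sum_{t\in I}\|g_t\|^2}\Big\}.$$

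If a value lies below the grid, it is less than $1/T$, and the trivial bound $T$ suffices. ∎

### D. Proof of Theorem 2

*Linear losses.* Take mutually orthogonal gradients with $g_t\perp x_t$, each of norm $\min\{1,\sqrt{V/(2\tau)}\}$. They force regret $\frac12\min\{\sqrt\tau,\sqrt{V/2}\}$. A constant unit gradient orthogonal to $x_1$ forces regret $1/2$. It remains to obtain $L^{1/3}$ when $L\ge32$, and $L^{3/5}V^{1/5}$ when $0<\sqrt V\le L$, each capped at $\sqrt\tau$.

*Construction.* Let $K,n\ge1$ be integers with $Kn\le\tau$, and let $J\le1/2$. Put $R=J\sqrt{Kn}$ and $\gamma=2J^2/L$, and assume $64nR\le L$. For orthonormal vectors $o_k,\xi_{k,j}$ with $k\le K$ and $j\le n$, let $h$ be the smoothed maximum (Lemma 6) of zero and the pieces

$$\psi_{k,j}(x)=\tfrac J2\langle o_k/\sqrt n-\xi_{k,j},\,x\rangle-j\gamma .$$

In round $j$ of cycle $k$, use the loss $h(x)-\alpha_jJ\langle o_k,x\rangle/(2\sqrt n)$, with $\alpha_j$ from Lemma 7. After the last cycle, use $h$. The variation is at most $3KJ^2/n^2=3R^2/n^3$.

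Choose $o_k$ after the first play of cycle $k$, and $\xi_{k,j}$ after its $j$-th play. Each is taken orthogonal to all plays and chosen vectors so far. At the play of round $(k,j)$, every later piece is at least $\gamma$ below either $\psi_{k,j}$ or zero. By Lemma 6, the feedback does not depend on later choices, so the construction is consistent.

Since $h\ge0$ and $x_t\perp\xi_{k,j}$, the learner's loss in round $(k,j)$ is at least $-2n\gamma\alpha_j$. Let $\zeta=1/(4\sqrt{Kn})$ and

$$u=\zeta\sum_k\Big(\sqrt n\,o_k+\sum_j\xi_{k,j}\Big)\in\mathcal X .$$

Then $h(u)=0$, and the loss of $u$ in that round is $-\alpha_jJ\zeta/2$. The condition $64nR\le L$ says $2n\gamma\le J\zeta/4$. The regret is therefore at least $KnJ\zeta/8=R/32$.

When $K=1$, we may instead take $\alpha_j=1$ and keep the same loss in all $\tau$ rounds. The variation is then zero. The regret is still at least $R/32$, since later rounds contribute nonnegatively against the minimizer.

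*Parameters.* For $L\ge32$, use the constant loss with $J=1/2$ and $n=\min\{\tau,\lfloor(L/32)^{2/3}\rfloor\}$. This gives $c\min\{\sqrt\tau,L^{1/3}\}$.

For $0<\sqrt V\le L$, take $R=\min\{\sqrt\tau,L^{3/5}V^{1/5}\}/64$, $n=\min\{\tau,\lfloor L/(64R)\rfloor\}$ and $K=\lfloor\tau/n\rfloor$. Then $J=R/\sqrt{Kn}\le1/2$. If $n=\tau$, use the constant loss. Otherwise $n\ge L/(128R)$, and the variation is at most $3\cdot128^3R^5/L^3\le V$. ∎

## Appendix B. Proof of Section V

### A. Proof of Theorem 3

*Parameters.* Set

$$n=\big\lfloor(BL/\sqrt V)^{1/3}\big\rfloor,\qquad K=\Big\lfloor\frac{Vn^3}{2^{15}B^2}\Big\rfloor,\qquad\zeta=\frac1{2\sqrt{Kn}},$$

$$\kappa=\frac{32B}n,\qquad\theta=\frac\zeta{4\kappa},\qquad\delta=\frac1{32BK},\qquad\gamma=\frac1{2L}.$$

The hypotheses give $n\ge256B$ and $K\ge n$. Hence $\kappa\le1/4$ and $\theta=\sqrt{n/K}/(256B)\le1/4$. Also $Kn^3\le2^{-15}L^2$, which implies

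$$2n\gamma\le\zeta/8. \tag{6}$$

Fix a unit vector $o$. We will choose orthonormal vectors $\xi_{k,j}\perp o$, for $k\le K$ and $j\le n$. The wall $h_k$ is the smoothed maximum (Lemma 6, with $J=1/2$) of zero and the pieces

$$\psi_{k,j}(x)=\tfrac14\big(\zeta-\langle\xi_{k,j},x\rangle\big)-\kappa\langle o,x\rangle-j\gamma,\qquad j=1,\dots,n .$$

We construct $K$ cycles by simulating the algorithm. Cycle $k$ is as follows.

*Herd.* Call a round *low* if $\langle o,x_t\rangle<\theta$, and *high* otherwise. Answer with the loss $-\delta\langle o,x\rangle$ in low rounds and with zero loss in high rounds. Continue until there have been $2K+1$ consecutive high rounds.

We claim that at most $4B/\delta$ low rounds occur. Otherwise, stop at low round number $\lfloor4B/\delta\rfloor+1$, and let $I$ be the phase so far. Replace each earlier loss by the affine function with the reported value and gradient at $x_t$, and use zero losses afterwards. The algorithm is deterministic, so it makes the same plays on this affine sequence up to the end of $I$.

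Each low round adds at most $2\delta^2$ to the variation, so $V_I\le10B\delta\le1$. Each also adds at least $\delta(1/2-\theta)\ge\delta/4$ to the regret against $o/2$. Thus $\mathrm{Reg}_I>B$, contradicting responsiveness.

The phase therefore ends within $(4B/\delta+1)(2K+1)$ rounds. The learner's total loss in it is at least

$$-(4B/\delta)\,\delta\theta=-n\zeta/32. \tag{7}$$

*Build.* Replace the losses of the final $2K+1$ high rounds by $\frac i{2K}h_k$, for $i=0,\dots,2K$. Every $\xi_{k,j}$ will be orthogonal to the plays of these rounds. At such a play,

$$\psi_{k,j}(x_t)\le\zeta/4-\kappa\theta-j\gamma\le-\gamma .$$

By Lemma 6, $h_k$ has value and gradient zero there. The replacement changes neither the feedback nor the learner's loss.

*Push.* For $j=1,\dots,n$, use the loss $h_k(x)+\alpha_j\kappa\langle o,x\rangle$, with $\alpha_j$ from Lemma 7. After the $j$-th play $x_t$ of this phase, choose $\xi_{k,j}$ orthogonal to $o$, to all earlier $\xi$'s and to all plays so far.

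For $j'>j$, we then have $\psi_{k,j'}(x_t)\le\psi_{k,j}(x_t)-\gamma$. By Lemma 6, the feedback does not depend on the vectors still to be chosen. The same lemma gives

$$h_k(x_t)\ge\max\{0,\ \zeta/4-\kappa\langle o,x_t\rangle-2n\gamma\}.$$

By (6), the learner's loss in this round is at least

$$\alpha_j\big(h_k(x_t)+\kappa\langle o,x_t\rangle\big)\ge\alpha_j\zeta/8 .$$

Its total loss in the phase is thus at least $n\zeta/16$.

*Remove.* Use the losses $(1-\frac i{2K})h_k$, for $i=0,\dots,2K$. These are nonnegative.

*Admissibility.* The $K$ cycles take at most $400B^2K^3\le(L\sqrt V)^3\le T$ rounds, because $K\le2^{-15}L\sqrt V/B$. Fill the remaining rounds with zero losses. There are $T$ plays and $Kn+1\le T$ chosen vectors, so dimension $2T$ suffices. Every loss is convex, $L$-smooth and $1$-Lipschitz.

In each cycle, herding contributes at most $8B\delta$ to the variation. Building and removing contribute at most $1/(8K)$ each. By Lemma 7, pushing contributes at most $10\kappa^2/n$, including its two boundary transitions. Hence

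$$V_{[T]}\le\frac14+\frac14+\frac{10240\,KB^2}{n^3}\le V .$$

*Regret.* The point $u=\zeta\sum_{k,j}\xi_{k,j}$ has norm $1/2$. It satisfies $\langle o,u\rangle=0$ and $\psi_{k,j}(u)<0$, so every loss vanishes at $u$. By (7) and the bound for the push, the learner loses at least $n\zeta/32$ per cycle. Therefore

$$\mathrm{Reg}_{[T]}\ge\frac{\sqrt{Kn}}{64}\ge\frac{c\,n^2\sqrt V}B\ge c\,L^{2/3}V^{1/6}B^{-1/3}.\qquad∎$$

Adding $2$ to every loss makes all losses in this proof nonnegative on $\mathcal X$, including the affine replacements. The theorem therefore also covers algorithms whose guarantee assumes nonnegativity on $\mathcal X$, as in [1].

### B. Proof of Corollary 1

Letting $L\to0$ in the guarantee shows that the algorithm is $2B$-responsive. Take $V=1$ and $L=T^{1/3}$. If $L<2^{27}(2B)^2$, then $B\ge cT^{1/6}$. Otherwise Theorem 3 gives

$$4BL^{3/5}\ge B\,\Psi(1,L)\ge cL^{2/3}B^{-1/3},$$

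so $B\ge cL^{1/20}=cT^{1/60}$. ∎

## Appendix C. Proof of Section VI

*Proof of Corollary 2.* For $k=0,1,\dots$, try the guesses $2^j$ for $L$ in turn, where $0\le j\le\lceil\frac32\log_2T\rceil$. Each trial starts Algorithm 1 afresh. It stops when the observable quantity $\max_{u\in\mathcal X}\sum\langle g_t,x_t-u\rangle$, summed over the trial, exceeds $2^k$. A trial contributes at most $2^k+1$ to the regret.

By the second entry in Theorem 1, the guess $1$ is never stopped once $2^k\ge C\sqrt T\log T$. If $L\le T^{3/2}$, some guess lies in $[L,\max\{1,2L\}]$. That guess is never stopped once $2^k\ge C\Psi(V_{[T]},L)\log T$. If $L>T^{3/2}$, then $\Psi\ge\sqrt T$. Summing the geometric series, with $O(\log T)$ trials for each $k$, proves the claim. ∎

*The small-loss example.* Let $L\ge1$, $\tau=\lfloor L^2\rfloor$ and $\zeta=1/(2\sqrt\tau)$, on the ball of radius $1/2$ in dimension $2\tau$. Choose orthonormal $\xi_t$ with $\xi_t\perp x_t$. Let $f_t$ be the smoothed maximum of zero and $(\zeta-\langle\xi_t,x\rangle)/2$. All losses and gradients vanish at $u=\zeta\sum_t\xi_t$, while $f_t(x_t)\ge\zeta/2-1/(8L)\ge\zeta/4$. The regret is at least $\sqrt\tau/8=\Omega(L)$.

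## Appendix D. Supporting Lemmas

**Lemma 5** ([20, Theorem 2.1.5])**.** *If $f$ is convex and $L$-smooth on $\mathbb R^d$, then*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .$$

**Lemma 6.** *Let $\phi$ be a maximum of finitely many $J$-Lipschitz affine pieces, one of which is zero. Its smoothed maximum*

$$h(x)=\min_y\{\phi(y)+\tfrac L2\|x-y\|^2\}$$

*is convex, $J$-Lipschitz and $L$-smooth, and $\max\{0,\phi-J^2/(2L)\}\le h\le\phi$. Deleting pieces that are each at least $2J^2/L$ below some retained piece at $x$ changes neither $h(x)$ nor $\nabla h(x)$.*

*Proof.* The function $h$ is the Moreau envelope of $\phi$, and the first statements are its standard properties. The minimizer $y$ is unique, lies within $J/L$ of $x$, and satisfies $\nabla h(x)=L(x-y)$. This holds both before and after the deletion. On the ball of radius $J/L$ about $x$, every deleted piece is dominated by a retained one. The two minimization problems therefore agree there. ∎

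**Lemma 7.** *For $n\ge1$, the numbers $\alpha_j=\sin^2(\pi j/(n+1))\in[0,1]$ satisfy*

$$\alpha_0=\alpha_{n+1}=0,\qquad\sum_{j=1}^n\alpha_j\ge\frac n2,\qquad\sum_{j=1}^{n+1}(\alpha_j-\alpha_{j-1})^2\le\frac{10}n .$$

*Proof.* The first sum equals $(n+1)/2$, and each increment has absolute value at most $\pi/(n+1)$. ∎
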